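# Short Proofs of Robustness and Covariance Stability for the Diffusion Score Matching Kalman Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short, self-contained proofs of the two theorems of Reimann and Reich on the diffusion score matching Kalman filter, with unchanged hypotheses and conclusions. Global bias robustness follows from the chain rule, since contamination moves the parameters of a Gaussian density at bounded speed. Stability of the analysis covariance follows from taking its trace against the observability Gramian. This argument is linear in the covariance. It needs no contraction estimate for the precision, no randomly weighted Gramian, and no auxiliary estimator.

## 1 Introduction

A single outlier can move the analysis mean of the Kalman filter (KF) arbitrarily far. Reimann and Reich [12] counter this by replacing the negative log-likelihood with a diffusion score matching (DSM) loss [3], building on the generalised posteriors in [1, 2] and the filter in [7]. They prove two theorems about the resulting DSM KF. The analysis step is globally bias-robust [12, Theorem 3.2], and the analysis covariance is stable under uniform observability [12, Theorem 4.2]. We reprove both.

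The robustness proof in [12] constructs an envelope for the loss and then invokes a general criterion [1, Proposition B.1], in the tradition of [8, 11]. We differentiate the Gaussian posterior directly, which needs neither. The Gaussian form of the posterior is due to [1], and closed forms were used in [2, 7] to bound a different, divergence-based influence function.

Upper bounds on Kalman covariances are usually obtained in one of two ways. The classical way constructs a suboptimal estimator from a window of observations, computes its error, and appeals to optimality of the KF (see [6] and [9, Proposition 6.1]). The other way shows that each forecast retains a fixed fraction of the precision, and accumulates the discounted information over the window. It is taken in [12], and a similar estimate appears in [4].

Our proof instead uses two facts that can be read off the analysis step. The first is that assimilation never increases the covariance, which gives the free forecast bound in [5, Section 3]. The second is that the degrees of freedom for signal [13] cannot exceed the state dimension. Both are well known. The contribution here is that a single trace combines them into the stability theorem. We are not aware of an earlier proof along these lines.

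**Structure and contributions.** Section 2 fixes notation. Section 3 computes the DSM posterior and proves global bias robustness. Section 4 proves covariance stability. Section 5 compares the arguments with those in [12] and records which hypotheses they use. None of the proofs relies on a cited result.

## 2 Setup and notation

We follow the notation of [12]. The Gaussian density with mean $m$ and covariance $P$ is $n(x;m,P)$. In terms of $J=P^{-1}$ and $\theta=Jm$ it is written $n^{-1}(x;\theta,J)$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.

For symmetric matrices, $B\preceq C$ means that $C-B$ is positive semi-definite. This order is preserved by $B\mapsto MBM^T$ and reversed by inversion of positive definite matrices. Moreover,

$$
B\preceq C,\quad D\succeq0\quad\Longrightarrow\quad \operatorname{tr}(DB)\le\operatorname{tr}(DC),\tag{1}
$$

since $D^{1/2}(C-B)D^{1/2}\succeq0$.

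**Assumption 1.LGSS** (Linear Gaussian state space model). For $n\in\mathbb N$, the modelled signal in $\mathbb R^{d_X}$ and observation in $\mathbb R^{d_Y}$ are

$$
X_n=A_nX_{n-1}+Q_n^{1/2}W_n,\qquad Y_n=H_nX_n+R_n^{1/2}V_n,
$$

with

- independent standard Gaussian vectors $W_n$ and $V_n$,
- deterministic matrices $A_n,H_n$ and symmetric positive definite $Q_n,R_n$, and
- initial distribution $n(x_0;m_0^a,P_0^a)$.

The model only serves to define the filter. The observations it receives may come from any data generating process (DGP). We abbreviate $G_n:=H_n^TR_n^{-1}H_n\succeq0$.

## 3 The DSM analysis step

This section concerns one analysis step, so the time index is omitted.

**Assumption 2.LIP** (Linear inverse problem). The prior is $p(x)=n^{-1}(x;\theta^f,J^f)$ and the likelihood is $p(y|x)=n(y;Hx,R)$.

Let $k:\mathbb R^{d_Y}\to(0,1]$ be a differentiable weight kernel, $w(y)=k(y)R^{1/2}$, and $s_x(y)=\nabla_y\log p(y|x)$. The DSM loss is

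$$
L(y,x)=\|w^T(y)s_x(y)\|^2+2\nabla_y\cdot\big[w(y)w^T(y)s_x(y)\big].
$$

A probability measure $\tilde\pi$ on $\mathbb R^{d_Y}$ determines the DSM posterior

$$
p_{\rm DSM}(x|\tilde\pi)\propto p(x)\exp\Big[-\int L(y,x)\,\tilde\pi(\mathrm dy)\Big].
$$

The analysis step for an observation $y$ is the case $\tilde\pi=\delta_y$.

### 3.1 Gaussian form of the posterior

Since $s_x(y)=-R^{-1}(y-Hx)$ and $ww^T=k^2R$,

$$
\begin{aligned}
L(y,x)&=k^2(y)(y-Hx)^TR^{-1}(y-Hx)-2\nabla_y\cdot\big[k^2(y)(y-Hx)\big]\\
&=\tfrac12a(y)\,x^TGx-b(y)^Tx+c(y),
\end{aligned}
$$

with

- $a(y)=2k^2(y)$,
- $b(y)=2H^T\big[k^2(y)R^{-1}y-\nabla_yk^2(y)\big]$, and
- $c(y)=k^2(y)\,y^TR^{-1}y-2\nabla_y\cdot[k^2(y)y]$.

Let a bar denote the integral against $\tilde\pi$. Whenever $a,b,c$ are integrable, $\bar c$ cancels in the normalisation and

$$
p_{\rm DSM}(x|\tilde\pi)=n^{-1}\big(x;\,\theta^f+\bar b,\;J^f+\bar aG\big).\tag{2}
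$$

For $\tilde\pi=\delta_y$, this is the update of [12, Proposition 3.1] in information form.

### 3.2 Posterior robustness

The posterior influence function (PIF) [8, 11] of a contamination at $y_0$ is

$$
\mathrm{PIF}(y_0,x,\tilde\pi)=\frac{\mathrm d}{\mathrm d\varepsilon}\,p_{\rm DSM}\big(x\,|\,(1-\varepsilon)\tilde\pi+\varepsilon\delta_{y_0}\big)\Big|_{\varepsilon=0}.
$$

The posterior is called globally bias-robust if $\sup_{x,y_0}|\mathrm{PIF}(y_0,x,\tilde\pi)|<\infty$.

**Assumption 3.$k$** (Weight kernel). The functions $k(y)\|y\|$, $\nabla_yk^2(y)$, and $\nabla_y\cdot[k^2(y)y]$ are bounded on $\mathbb R^{d_Y}$.

**Theorem 3.1** (Global bias robustness; [12, Theorem 3.2]). *Under Assumptions 2.LIP and 3.$k$, the posterior $p_{\rm DSM}(x|\tilde\pi)$ is globally bias-robust for every probability measure $\tilde\pi$. This includes the modelled observation marginal and every point mass.*

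*Proof.* By Assumption 3.$k$ and $k\le1$, the functions $a,b,c$ are bounded, so (2) holds for every probability measure.

Put $J=J^f+\alpha G$ and $\theta=\theta^f+\beta$. Then

$$
n^{-1}(x;\theta,J)=\exp\big[-\tfrac12x^TJx+\theta^Tx-\psi(\alpha,\beta)\big],
$$

where $\psi=\frac12\theta^TJ^{-1}\theta-\frac12\log\det J+\text{const}$ is smooth wherever $J$ is positive definite.

By (2), contamination moves $(\alpha,\beta)$ from $(\bar a,\bar b)$ along a straight line with velocity $(a(y_0)-\bar a,\;b(y_0)-\bar b)$. The chain rule gives

$$
\mathrm{PIF}(y_0,x,\tilde\pi)=p_{\rm DSM}(x|\tilde\pi)\Big[\big(b(y_0)-\bar b\big)^T\big(x-\nabla_\beta\psi\big)-\big(a(y_0)-\bar a\big)\big(\tfrac12x^TGx+\partial_\alpha\psi\big)\Big],\tag{3}
$$

with the derivatives of $\psi$ taken at $(\bar a,\bar b)$. This is a fixed Gaussian density times a quadratic polynomial in $x$ whose coefficients are bounded in $y_0$. It is therefore bounded in $(x,y_0)$. $\square$

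## 4 The DSM Kalman filter and its stability

The DSM KF of [12, Corollary 4.1] alternates the usual forecast with the update (2) for $\tilde\pi=\delta_{Y_n}$. It uses an inverse multi-quadratic kernel with threshold $q^2>0$. Starting from $m_0^a$ and $P_0^a$, it computes

- the forecast $m_n^f=A_nm_{n-1}^a$ and $P_n^f=A_nP_{n-1}^aA_n^T+Q_n$,
- the innovation $e_n=Y_n-H_nm_n^f$ and its modelled covariance $\Sigma_n=H_nP_n^fH_n^T+R_n$,
- the weight $k_n^2=\big(1+q^{-2}e_n^T\Sigma_n^{-1}e_n\big)^{-1}$, and
- the analysis covariance $P_n^a=(J_n^a)^{-1}$, where

$$
J_n^a=(P_n^f)^{-1}+2k_n^2G_n.\tag{4}
$$

The analysis mean $m_n^a$ is the mean of (2). Its form plays no role below.

For invertible $A_j$ and $\ell\le n$, the backward propagator is $A_{\ell,n}:=A_{\ell+1}^{-1}\cdots A_n^{-1}$, with $A_{n,n}=\mathbf I$. The observability Gramian over a window of length $m$ is

$$
O_{n,n-m}:=\sum_{\ell=n-m}^nA_{\ell,n}^TG_\ell A_{\ell,n}.
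$$

**Assumption 4.O** (Uniform observability). Every $A_n$ is invertible, and there are $m\in\mathbb N_0$ and constants $s_{\max},h_{\max},\lambda_O,\lambda_Q,\lambda_R\in(0,\infty)$ with

- $\|A_n^{-1}\|^2\|Q_n\|\le s_{\max}$ for all $n$,
- $O_{n,n-m}\succeq\lambda_O\mathbf I$ for all $n\ge m+1$, and
- $Q_n\succeq\lambda_Q\mathbf I$, $R_n\succeq\lambda_R\mathbf I$, and $\|H_n\|\le h_{\max}$ for all $n$.

This is Assumption 5.O of [12]. It gives $G_n\preceq g\mathbf I$ with $g:=h_{\max}^2/\lambda_R$. It also gives $\|A_n^{-1}\|^2\le s_{\max}/\lambda_Q$, so by submultiplicativity, for $0\le n-\ell\le m$,

$$
\sum_{j=\ell+1}^nA_{\ell,j}Q_jA_{\ell,j}^T\preceq\kappa\mathbf I\qquad\text{with}\qquad\kappa:=s_{\max}\sum_{i=0}^{m-1}\Big(\frac{s_{\max}}{\lambda_Q}\Big)^i.\tag{5}
$$

A sequence of random matrices $(M_n)$ is weakly stochastically bounded if $\sup_n\mathbb P(\|M_n\|>\delta)\to0$ as $\delta\to\infty$.

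**Theorem 4.1** (Covariance stability; [12, Theorem 4.2]). *Let Assumptions 1.LGSS and 4.O hold, and run the DSM KF on observations from an arbitrary DGP.*

*(i) There is a deterministic constant bounding $\|J_n^a\|$ for all $n\in\mathbb N$.*

*(ii) If $\sup_n\mathbb E\|e_n\|^2<\infty$, then $\sup_{n\ge m+1}\mathbb E\|P_n^a\|<\infty$, and $(P_n^a)_{n\in\mathbb N}$ is weakly stochastically bounded.*

*Proof.* Since $P_n^f\succeq\lambda_Q\mathbf I$ and $k_n\le1$, equation (4) gives $J_n^a\preceq(\lambda_Q^{-1}+2g)\mathbf I$. This is (i).

For (ii), drop one or the other summand in (4). For every $j\ge1$, this yields

$$
P_j^a\preceq A_jP_{j-1}^aA_j^T+Q_j\qquad\text{and}\qquad 2k_j^2\operatorname{tr}(G_jP_j^a)\le\operatorname{tr}(J_j^aP_j^a)=d_X.\tag{6}
$$

Fix $n\ge m+1$ and $n-m\le\ell\le n$. Multiply the first inequality by $A_{\ell,j}$ on the left and $A_{\ell,j}^T$ on the right, and sum over $j=\ell+1,\dots,n$. As $A_{\ell,j}A_j=A_{\ell,j-1}$, the sum telescopes, and (5) leaves

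$$
A_{\ell,n}P_n^aA_{\ell,n}^T\preceq P_\ell^a+\kappa\mathbf I.\tag{7}
$$

Now take the trace of $P_n^a$ against the Gramian. By (1), (7), and the second inequality in (6),

$$
\lambda_O\operatorname{tr}P_n^a\le\operatorname{tr}(O_{n,n-m}P_n^a)=\sum_{\ell=n-m}^n\operatorname{tr}\big(G_\ell\,A_{\ell,n}P_n^aA_{\ell,n}^T\big)\le d_X\sum_{\ell=n-m}^n\Big(\frac1{2k_\ell^2}+\kappa g\Big).\tag{8}
$$

Since $\Sigma_\ell\succeq\lambda_R\mathbf I$, we have $k_\ell^{-2}\le1+\|e_\ell\|^2/(q^2\lambda_R)$. Taking expectations in (8) and using $\|P_n^a\|\le\operatorname{tr}P_n^a$ proves the moment bound.

Markov's inequality then gives $\sup_{n\ge m+1}\mathbb P(\|P_n^a\|>\delta)\to0$. For each of the finitely many $n\le m$, this probability also tends to zero, because $\|P_n^a\|$ is finite. $\square$

## 5 Discussion

**Comparison of the stability proofs.** The idea behind (8) is as follows. Directly after an analysis step, the variance of the observed quantities is at most that of the rescaled observation noise. Until the end of the window, only a bounded amount of signal noise is added. By observability, the quantities observed in the window control the whole state.

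The proof in [12] works with the precision, on which the forecast acts non-linearly. It uses part (i) and a square root factorisation to obtain a contraction factor. It then unrolls a discounted recursion into a Gramian with random weights, and compares that Gramian with $O_{n,n-m}$ through the smallest weight. None of these steps occurs above. The forecast is affine in the covariance, and each observation is treated separately. The weights enter (8) as a sum of the $k_\ell^{-2}$, which is affine in the squared innovations.

The constants change accordingly. In [12], each $\|e_\ell\|^2$ enters the bound with coefficient

$$
\frac{\big(1+s_{\max}(\lambda_Q^{-1}+2g)\big)^m}{2\lambda_Oq^2\lambda_R}.
$$

In (8) the numerator is $d_X$, and the signal noise contributes only the additive term $\kappa g$. For the target tracking model in [12, Section 6.1], any admissible constants satisfy $s_{\max}\ge0.1$, $\lambda_Q\le1/12000$, and $m\ge1$. The numerator above then exceeds $1200$, whereas $d_X=4$. We do not claim that (8) is the smaller bound for every system.

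**Assumptions on the signal noise.** Our proof of (ii) does not use (i), and it uses $\lambda_Q$ only to bound $\|A_n^{-1}\|$. Hence (ii) remains true for singular $Q_n$, provided $\sup_n\|A_n^{-1}\|<\infty$ and $P_0^a$ is positive definite. Part (i) can fail in that setting. For $A_n=H_n=R_n=\mathbf I$, $Q_n=0$, and $e_n=0$, one has $J_n^a=J_0^a+2n\mathbf I$.

**Assumptions on the weight kernel.** Formula (3) holds for any differentiable $k$ with values in $(0,1]$ and any $\tilde\pi$ under which $b$ and $c$ are integrable, for instance a point mass. In this generality, the posterior is globally bias-robust *if and only if $b$ is bounded*.

Sufficiency follows as before, since $0<a\le2$. For necessity, evaluate (3) at $x=\nabla_\beta\psi+u_i$, with $u_i$ the $i$-th unit vector. The result is a fixed positive multiple of $b_i(y_0)$ plus a bounded function of $y_0$. The necessity of a bounded score for general M-posteriors is studied in [10].

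## 6 Conclusion

Both theorems of [12] follow directly from the information form of the DSM update. Differentiating it in its parameters gives robustness, and dropping either summand of its precision gives stability. As in [12], the moment condition on the innovations remains a hypothesis. Deriving it from a model of the true DGP requires an analysis of the filter mean, which is not attempted here.
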